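# A variational formula for mean-field spin glasses without permutation symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spin glasses built from independent Gaussian couplings and deterministic interactions, each involving a bounded number of bounded vector spins. The interactions and the single-spin laws may vary from site to site, and no convexity is assumed. When the total interaction at each site is bounded, we express the free energy by an explicit variational formula over one-site quantities. The error is a power of a parameter measuring how strongly pairs of sites interact. For finite spin sets, we also show that the disorder-averaged Gibbs measure is close to a mixture of nearly optimal product measures when this parameter is small. As an application, we identify the limit free energy of models whose spins sit on the edges of a complete graph or hypergraph. This gives a quenched large deviation principle for exponential random graphs with Gaussian couplings.

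## 1. Introduction

### The model

Fix $D,r\in\mathbb N$ and $L\ge1$, and let $\mathsf B$ be the closed unit ball of $\mathbb R^D$. Vectors, matrices and tensors carry the entrywise scalar product $a\cdot b$ and its norm $|a|$. The letter $e$ ranges over the nonempty subsets of $[N]$ with at most $r$ elements. A model consists of

- probability measures $\mu_1,\dots,\mu_N$ on $\mathsf B$;
- independent centered Gaussian tensors $J_e\in(\mathbb R^D)^{\otimes e}$, with covariance matrices $\Gamma_e\succeq0$;
- Lipschitz functions $U_e:\mathsf B^e\to\mathbb R$.

For $\sigma\in\mathsf B^N$ and $R\in(\mathbb R^{D\times D})^N$, put
$$H(\sigma):=\sum_eJ_e\cdot\bigotimes_{i\in e}\sigma_i,\qquad U(\sigma):=\sum_eU_e\big((\sigma_i)_{i\in e}\big),\qquad \Xi(R):=\sum_e\Gamma_e\cdot\bigotimes_{i\in e}R_i .$$
With the notation $\sigma\tau^\intercal:=(\sigma_i\tau_i^\intercal)_{i\le N}$, we have $\mathbb EH(\sigma)H(\tau)=\Xi(\sigma\tau^\intercal)$. The free energy is
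$$\bar F:=-\frac1N\mathbb E\log\int\exp\Big(\sqrt2H(\sigma)-\Xi(\sigma\sigma^\intercal)-U(\sigma)\Big)\prod_{i=1}^N\mu_i(\mathrm d\sigma_i).\tag{1.1}$$

Let $w_e:=\operatorname{tr}\Gamma_e+\sup|U_e|+\operatorname{Lip}(U_e)$, where the Lipschitz constant refers to the distance $\max_i|\sigma_i-\tau_i|$. Let $w_{ij}:=\sum_{e\supseteq\{i,j\}}w_e$ for $i\ne j$, and $w_{ii}:=0$. We assume that, for some $\delta\in(0,1]$,
$$\max_{i\le N}\sum_{e\ni i}w_e\le L\qquad\text{and}\qquad\frac1N\sum_{i,j}w_{ij}^2\le\delta^2.\tag{1.2}$$
The model is mean-field when $\delta$ is small. For instance, $\delta=O(N^{-1/2})$ for the Sherrington–Kirkpatrick model, and $\delta=O(d^{-1/2})$ for couplings of variance $1/d$ on any $d$-regular graph. The term $\Xi(\sigma\sigma^\intercal)$ in (1.1) can be cancelled by changing $U$, which multiplies the weights by at most $2r+2$.

### The main results

Let $\mathcal Q_{\le M}$ be the set of right-continuous paths $q$ from $[0,1)$ to the positive semidefinite $D\times D$ matrices that are increasing for $\preceq$ and satisfy $\operatorname{tr}q\le M$. Let $\psi_\lambda(q)$ be the free energy of one spin with reference measure $\lambda$ in a cascade field with path $q$; we recall its definition in Section 2. Following Chen, Ho and Issa [CHI], for $\nu\in\mathcal P(\mathsf B)$ we set
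$$\varphi^\nu(q):=\sup_{h\text{ bounded Borel}}\Big\{\psi_{e^h\nu}(q)+\int h\,\mathrm d\nu\Big\}.$$
Fix any $M$ with $\max_i\sum_{e\ni i}\operatorname{tr}\Gamma_e\le M\le L$, and define
$$\chi(\nu,p):=\inf_{q\in\mathcal Q_{\le M}}\Big\{\varphi^\nu(q)-\int_0^1p(s)\cdot q(s)\,\mathrm ds\Big\}.$$
Writing $\operatorname{Ent}$ for the relative entropy, we define, for $\nu_1,\dots,\nu_N\in\mathcal P(\mathsf B)$,
$$\begin{aligned}N\mathscr F(\nu_1,\dots,\nu_N):={}&\sum_i\operatorname{Ent}(\nu_i\mid\mu_i)+\int U\,\mathrm d\bigotimes_i\nu_i\\&+\sup_{p\in(\mathcal Q_{\le1})^N}\Big\{\int_0^1\Xi(p(s))\,\mathrm ds+\sum_i\chi(\nu_i,p_i)\Big\}.\end{aligned}$$

**Theorem 1.1.** *There are $C,c>0$, depending only on $(D,r,L)$, such that for every $N$ and every model satisfying (1.2),*
$$\Big|\bar F-\inf_{\nu_1,\dots,\nu_N}\mathscr F(\nu_1,\dots,\nu_N)\Big|\le C\delta^c.$$

The near-minimizers describe the Gibbs measure after averaging over the disorder. Let $\mathrm I$ denote mutual information. If $Y$ is coupled with $\sigma\sim\nu$, we write $\nu^Y$ for the conditional law of $\sigma$ given $Y$, and $\nu_i^Y$ for its marginals.

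**Theorem 1.2.** *Assume (1.2), and assume that all the $\mu_i$ are supported in a common set of $m$ points. Let $\sigma$ have law $\nu$, the expectation of the Gibbs measure in (1.1). There are $C,c>0$, depending only on $(D,r,L,m)$, such that if $\delta\le c$, then some finite-valued $Y$ coupled with $\sigma$ satisfies*
$$\mathrm I(\sigma;Y)+\mathbf E\operatorname{Ent}\Big(\nu^Y\,\Big|\,\bigotimes_i\nu_i^Y\Big)\le C\delta^cN\quad\text{and}\quad\mathbf E\,\mathscr F(\nu_1^Y,\dots,\nu_N^Y)\le\inf\mathscr F+C\delta^c.$$

We next place the spins on edges. Fix $d\in\mathbb N$ and $\mu_*\in\mathcal P(\mathsf B)$. The sites are the $d$-element subsets of $[n]$, so $N=\binom nd$, and each has reference measure $\mu_*$.

Fix finitely many $d$-uniform hypergraphs $G$, each with vertex set $[v_G]$ and nonempty edge set $E_G$. For each $G$, fix a covariance matrix $\Gamma_G$ on $(\mathbb R^D)^{\otimes E_G}$ and a Lipschitz function $U_G$ on $\mathsf B^{E_G}$. Put $a_G:=N(n-v_G)!/n!$. Every injection of $[v_G]$ into $[n]$ contributes, on the image of $E_G$, an independent coupling with covariance $a_G\Gamma_G$ and the deterministic term $a_GU_G$.

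For example, when $d=2$, $D=1$ and $G$ is a triangle, $H$ is proportional to $\sum g_{uvw}\sigma_{uv}\sigma_{vw}\sigma_{wu}$. Its covariance is proportional to the triangle density of the weighted graph $(\sigma_{uv}\tau_{uv})$.

Take $M:=\sum_G|E_G|\operatorname{tr}\Gamma_G$. For a symmetric measurable $W:[0,1]^d\to\mathcal P(\mathsf B)$, let
$$\begin{aligned}\mathscr I(W):={}&\int\operatorname{Ent}(W(x)\mid\mu_*)\,\mathrm dx+\sum_G\iint U_G\,\mathrm d\bigotimes_{f\in E_G}W(x_f)\,\mathrm dx\\&+\sup_P\Big\{\int\chi(W(x),P(x))\,\mathrm dx+\sum_G\int\!\!\int_0^1\Gamma_G\cdot\bigotimes_{f\in E_G}P(x_f)(s)\,\mathrm ds\,\mathrm dx\Big\}.\end{aligned}$$
The supremum is over symmetric measurable $P:[0,1]^d\to\mathcal Q_{\le1}$. In the terms indexed by $G$, the point $x$ ranges over $[0,1]^{v_G}$, and $x_f:=(x_u)_{u\in f}$.

**Theorem 1.3.** *For these models, $\lim_{n\to\infty}\bar F=\inf_W\mathscr I(W)$.*

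When $d=2$ and $\mu_*$ is a nondegenerate Bernoulli law on $\{0,1\}$, a configuration is a graph and $W$ is a graphon.

**Corollary 1.4.** *In this case, for almost every realization of the couplings, the Gibbs measures satisfy a large deviation principle at speed $\binom n2$ in the space of unlabeled graphons with the cut metric. The rate function is the lower semicontinuous envelope of $\mathscr I-\inf\mathscr I$. If the only pattern $G$ is a triangle, $U_G=0$, and $\Gamma_G$ is large enough, then no constant graphon minimizes $\mathscr I$.*

For centered Ising spins on a regular hypergraph, the formula can be evaluated. Let $f_r(t)$ be the limit of (1.1) for the pure $r$-spin Ising model, whose covariance is $tN(\sigma\cdot\tau/N)^r$. Let $E_r$ be the limit of $N^{-1}\mathbb E\max H$ for that model at $t=1$.

**Corollary 1.5.** *Let $r\ge2$. Assume (1.2), that every $\mu_i$ is uniform on $\{\pm1\}$, that $U=0$, that every coupling involves exactly $r$ sites, and that $\sum_{e\ni i}\Gamma_e=rt$ for every $i$. Then $|\bar F-f_r(t)|\le C\delta^c$. Consequently, for independent uniform signs $(\epsilon_x)_{x\in[n]^r}$,*
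$$\lim_{n\to\infty}n^{\frac12-r}\,\mathbb E\max_{a_1,\dots,a_r}\sum_{x\in[n]^r}\epsilon_x\prod_{j=1}^ra_j(x)=\sqrt r\,E_r,$$
*where $a_j$ ranges over the $\pm1$-valued functions that do not depend on $x_j$.*

The maximum in the last display is the $\pm1$ form of the hypergraph cut norm of a random sign tensor.

### Background and related works

Without disorder, Theorem 1.1 is the naive mean-field approximation. Its validity for general weak interactions is the subject of nonlinear large deviations [CDe, BM, Eld, JKR]. Decompositions as in Theorem 1.2 are known in that setting [EG, Aus]. The non-disordered cases of Theorem 1.3 for graphs and of the large deviation principle in Corollary 1.4 are due to Chatterjee and Varadhan [CV] and Chatterjee and Diaconis [CDi].

With disorder, the Parisi formula [Gue, Tal, Pan1, Pan2] applies when the covariance is a convex function of finitely many overlaps. Convexity has recently been removed for multi-species Ising models [CIM, BoM] and for spherical models [CM, Che]; see also [Int].

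The closest work is [CHI]. It treats identically distributed vector spins whose covariance is an arbitrary function of one overlap matrix. The limit is given there as a minimum over empirical measures $\nu$ of an entropy plus the viscosity solution of a Hamilton–Jacobi equation with initial condition $\varphi^\nu$. That proof relies on the transitive action of site permutations on configurations with a given empirical measure. For $d=1$, Theorem 1.3 covers the models of [CHI] with $\xi(a)=\sum_{p\le r}\Gamma_p\cdot a^{\otimes p}$, up to a bounded change of covariance, and replaces the equation by a variational problem. For $d\ge2$, there is in general no such transitive action, and the covariance is not a function of finitely many overlaps.

Beyond exchangeable models, Kac limits were studied in [FT], and the Ising Edwards–Anderson model in large dimension in [EA1, EA2]. Concavity of the expected log-partition function in the variances of Ising pair couplings appears in [EA2, Lemma 4.2], where gauge symmetry is used. We do not know of an earlier formula that allows general spins and general hypergraphs.

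Our results require bounded spins, bounded interaction order and independent couplings. They do not identify the free energy on graphs of fixed degree, and we have not optimized the exponent $c$.

### Proof strategy and organization

Instead of fixing the empirical measure of a configuration, we prescribe the whole disorder-averaged law of the configuration, using one Lagrange multiplier per configuration. Section 2 sets this up.

Section 3 shows that the resulting constrained free energy is convex in the covariance at finite $N$. The key inequality is an instance of the matrix-valued Brascamp–Lieb inequalities of [Rau, CE], and we prove it directly.

Section 4 shows that every law splits, at a small cost in information, into components that satisfy an approximate Hamilton–Jacobi relation. We combine a pinning argument, in the spirit of [Mon, JKR], with the log-concavity of the disorder given the spins. The latter is due to Aronow and Lopatto [AL] and is also used in [Ho, CHI].

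Section 5 treats finite spin sets. The upper bound on $\bar F$ is a tangent-plane argument, as in [CIM]. The lower bound follows a discrete backward characteristic and plays the role of Mourrat's one-sided bound [Mou]. Section 6 treats general reference measures, and Section 7 contains the applications.

## 2. Enriched models and basic properties

Until Section 6, every $\mu_i$ is supported in a finite set $A\subseteq\mathsf B$ with $|A|\ge3$. We put $\Sigma:=A^N$ and $\mu:=\bigotimes_i\mu_i$. The letter $C$ denotes constants that depend only on $(D,r,L)$. If all $|R_i|,|R'_i|\le1$, then
$$|\Xi(R)|\le LN,\qquad|\Xi(R)-\Xi(R')|\le L\sum_i|R_i-R_i'|.\tag{2.1}$$
We take the following facts from [CHI, Lemma 2.2 and Proposition 6.1 at $t=0$], where $\mathsf W_1$ is the Wasserstein distance:
$$\varphi^\nu(0)=0,\qquad|\varphi^\nu(q)-\varphi^{\nu'}(q')|\le|q-q'|_{L^1}+2|q|_{L^\infty}\mathsf W_1(\nu,\nu').\tag{2.2}$$

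### 2.1. Enriched free energies

Fix $K\ge2$ and let $\zeta_k:=k/K$. A *step path* is an increasing path with value $q^k$ on $[\zeta_k,\zeta_{k+1})$ and with $q^0=0$. We write $\dot q^k:=q^k-q^{k-1}$. Every path in $\mathcal Q_{\le M}$ is within $M/K$ in $L^1$ of a step path in $\mathcal Q_{\le M}$. Restricting $p$ or $q$ to step paths therefore changes $\mathscr F$ by at most $C/K$.

For families of $N$ paths, let $\langle p,q\rangle:=\sum_i\int_0^1p_i\cdot q_i$. Sums over $k$ run over $\{1,\dots,K-1\}$ unless stated otherwise.

Let $x=(t,q)$, where $t\ge0$ and $q$ is a family of $N$ step paths. With independent standard Gaussian vectors $z_i^k\in\mathbb R^D$, set
$$X_k(\sigma):=\mathbf 1_{k=1}\sqrt{2t}\,H(\sigma)+\sum_i\sigma_i\cdot(2\dot q_i^k)^{1/2}z_i^k,\qquad X(\sigma):=\sum_k\Big(X_k(\sigma)-\tfrac12\mathbb EX_k(\sigma)^2\Big).$$
Let $z^k$ collect the standard Gaussian coordinates of level $k$; those of $H$ belong to $z^1$. Write $\gamma_k$ for the law of $z^k$, write $\gamma$ for the law of $z=(z^k)_k$, and let $\mathcal G_k$ be generated by $z^1,\dots,z^k$. For a nonzero finite measure $\lambda$ on $\Sigma$, define
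$$\Phi_{K-1}:=\log\int e^X\mathrm d\lambda,\qquad\Phi_{k-1}:=\frac1{\zeta_k}\log\int e^{\zeta_k\Phi_k}\gamma_k(\mathrm dz^k),\qquad F_\lambda(x):=-\Phi_0 .$$
When $N=1$ and $t=0$, this recursion defines $\psi_\lambda(q)$ for any nonzero finite measure $\lambda$ on $\mathsf B$. The function $\psi_\lambda$ extends to all bounded increasing paths by $L^1$-continuity.

Let $\mathbf P$ be the following law of $(z,\sigma)$. Given $\mathcal G_{k-1}$, the vector $z^k$ has density $e^{\zeta_k(\Phi_k-\Phi_{k-1})}$ with respect to $\gamma_k$. Given $z$, the configuration $\sigma$ has law $e^{X-\Phi_{K-1}}\lambda$. Thus
$$\mathbf P(\mathrm dz,\mathrm d\sigma)=\exp\Big(X(\sigma)-\frac1K\sum_{k=0}^{K-1}\Phi_k\Big)\gamma(\mathrm dz)\lambda(\mathrm d\sigma).\tag{2.3}$$
Put $m^k:=\mathbf E[\sigma\mid\mathcal G_k]$. Let $\tau^k$ be a fresh sample from the conditional law of $\sigma$ given $\mathcal G_k$.

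Replace $X$ by $X+uv$ for a function $v$ on $\Sigma$. Differentiating the recursion at $u=0$ and using $\zeta_k\le1$ gives
$$\partial_u\Phi_k=\mathbf E[v(\sigma)\mid\mathcal G_k],\qquad0\le\partial_u^2\Phi_k\le\operatorname{Var}(v(\sigma)\mid\mathcal G_k).\tag{2.4}$$
Let $\ell$ be a linear function of $z^k$, and put $c(\tau):=\mathbb E[\ell X_k(\tau)]$. Gaussian integration by parts in (2.3) then yields
$$\mathbf E[\ell\mid\mathcal G_{k-1},\sigma]=c(\sigma)-\frac1K\sum_{l=k}^{K-1}\mathbf E[c(\tau^l)\mid\mathcal G_{k-1},\sigma].\tag{2.5}$$

**Lemma 2.1.** *For a law $\mathbf Q$ of $(z,\sigma)$ with $\operatorname{Ent}(\mathbf Q\mid\mathbf P)<\infty$, let*
$$\mathcal V_{X,\lambda}(\mathbf Q):=\mathbf E_{\mathbf Q}\Big[X(\sigma)-\log\frac{\mathbf Q(\sigma\mid z)}{\lambda(\sigma)}-\sum_k\frac1{\zeta_k}\operatorname{Ent}\big(\mathbf Q(\mathrm dz^k\mid\mathcal G_{k-1})\,\big|\,\gamma_k\big)\Big].$$
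*Then $\mathcal V_{X,\lambda}(\mathbf Q)\le\Phi_0\le\mathcal V_{X,\lambda}(\mathbf Q)+K\operatorname{Ent}(\mathbf Q\mid\mathbf P)$.*

*Proof.* By the chain rule, $\operatorname{Ent}(\mathbf Q\mid\mathbf P)$ is a sum of nonnegative terms, one for each $z^k$ and one for $\sigma$. Weight these terms by $1/\zeta_k$ and $1$ respectively. The $\Phi_k$ telescope, and the weighted sum equals $\Phi_0-\mathcal V_{X,\lambda}(\mathbf Q)$. All weights lie in $[1,K]$. ∎

### 2.2. Prescribing the averaged law

For $\nu\in\mathcal P(\Sigma)$, define
$$F^\nu(x):=\sup_{h:\Sigma\to\mathbb R}\{F_{e^h\nu}(x)+\nu(h)\}.$$
The expression in braces is concave in $h$ and unchanged by adding constants. Jensen's inequality gives $\Phi_0\ge\max_\sigma(h+\log\nu+\mathbb EX)(\sigma)$, so the supremum is attained. By (2.4), $h$ is a maximizer exactly when $\sigma$ has law $\nu$ under the corresponding $\mathbf P$. We call this $\mathbf P$ *the law associated with $(\nu,x)$*.

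For $\varepsilon\in(0,1)$, we say that $q$ is *$\varepsilon$-nondegenerate* if $\dot q_i^k\succeq(\varepsilon/K)\mathrm{Id}$ for all $i,k$. We write $q^\circ$ for the family where equality holds throughout.

**Lemma 2.2.** *Let $h$ be a maximizer for $(\nu,x)$. For $\nu'\ll\nu$, put $V(\nu'):=F_{e^h\nu}(x)+\nu'(h)$. Then*
$$V(\nu')\le F^{\nu'}(x)\le V(\nu')+K\operatorname{Ent}(\nu'\mid\nu).\tag{2.6}$$
*Suppose also that $t>0$ and that $q$ is $\varepsilon$-nondegenerate. Let $\mathbf E'$ be expectation under $(\nu'/\nu)(\sigma)\,\mathbf P$. For every $x'=(t',q')$,*
$$\begin{aligned}F^{\nu'}(x')\le{}&V(\nu')+\frac1K\sum_k\mathbf E'\Big[(t'-t)\,\Xi\big(\sigma(\tau^k)^\intercal\big)+\sum_i(q_i'^k-q_i^k)\cdot\sigma_i(\tau_i^k)^\intercal\Big]\\&+K\operatorname{Ent}(\nu'\mid\nu)+2LN\frac{(t'-t)^2}t+\frac{2K}\varepsilon\sum_{k,i}|\dot q_i'^k-\dot q_i^k|^2.\end{aligned}\tag{2.7}$$

*Proof.* Let $\Phi'_k$ be the recursion for $e^h\nu'$. Backward induction and Jensen's inequality give $e^{\Phi_k'-\Phi_k}\le\mathbf E[(\nu'/\nu)(\sigma)\mid\mathcal G_k]$. Hence $\Phi_0'\le\Phi_0$, which proves the first inequality in (2.6).

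Let $\mathbf Q:=(\nu'/\nu)(\sigma)\mathbf P$, so that $\operatorname{Ent}(\mathbf Q\mid\mathbf P)=\operatorname{Ent}(\nu'\mid\nu)$. Let $X'$ be any realization of the field with parameter $x'$ for which $X'_k$ is linear in $z^k$. For every $h'$,
$$\mathcal V_{X',e^{h'}\nu'}(\mathbf Q)=\mathcal V_{X,e^h\nu}(\mathbf Q)+\mathbf E'[X'(\sigma)-X(\sigma)]+\nu'(h'-h)+\operatorname{Ent}(\nu'\mid\nu).$$
The two bounds of Lemma 2.1 give
$$F^{\nu'}(x')\le V(\nu')+K\operatorname{Ent}(\nu'\mid\nu)-\mathbf E'[X'(\sigma)-X(\sigma)].$$
Taking $X'=X$ completes the proof of (2.6).

For (2.7), use the same $H$ in both fields. At each site and level, abbreviate $a=\dot q_i^k$ and $b=\dot q_i'^k$, and let $g:=a^{1/2}(a^{-1/2}ba^{-1/2})^{1/2}a^{1/2}$. Multiply the old field by $ga^{-1}$. The new field has covariance $2b$, and its covariance with the old field is $2g$. Moreover,
$$0\preceq a+b-2g\preceq(b-a)a^{-1}(b-a),\qquad0\le t+t'-2\sqrt{tt'}\le(t'-t)^2/t.$$
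By (2.5), the contribution of this site and level to $\mathbf E[X'(\sigma)-X(\sigma)\mid\sigma]$ is
$$(2g-2a)\cdot\Big(\sigma_i\sigma_i^\intercal-\frac1K\sum_{l\ge k}\mathbf E[\sigma_i(\tau_i^l)^\intercal\mid\sigma]\Big)-(b-a)\cdot\sigma_i\sigma_i^\intercal .$$
Replacing $2g-2a$ by $b-a$ costs at most $2K|b-a|^2/\varepsilon$ and cancels the terms in $\sigma_i\sigma_i^\intercal$. The contribution of $H$ is computed in the same way, using (2.1). Summing gives (2.7). ∎

An *observation* is a finite-valued random variable $Y$ drawn conditionally on $\sigma$, independently of everything else. Since $V$ is affine, we have $\mathbf EV(\nu^Y)=F^\nu(x)$, and so
$$\mathbf EF^{\nu^Y}(x)\le F^\nu(x)+K\,\mathrm I(\sigma;Y).\tag{2.8}$$
At $t=0$, the recursion factorizes over sites for product measures, so a product law has a maximizer of the form $\sum_ih_i(\sigma_i)$. Applying (2.6) to $\nu\ll\bigotimes_i\nu_i$, where the $\nu_i$ are the marginals of $\nu$, gives
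$$\sum_i\varphi^{\nu_i}(q_i)\le F^\nu(0,q)\le\sum_i\varphi^{\nu_i}(q_i)+K\operatorname{Ent}\Big(\nu\,\Big|\,\bigotimes_i\nu_i\Big).\tag{2.9}$$

**Lemma 2.3.** *For every $\nu\ll\mu$,*
$$N\bar F\le\operatorname{Ent}(\nu\mid\mu)+\nu(U)+F^\nu(1,q^\circ)+LN/K.$$
*If $\nu$ is the expectation of the Gibbs measure in (1.1), then*
$$N\bar F\ge\operatorname{Ent}(\nu\mid\mu)+\nu(U)+F^\nu(1,q^\circ)-\varepsilon N.$$

*Proof.* Let $Z$ be the integral in (1.1). Taking $h=\log(\mu/\nu)-U$ on the support of $\nu$ gives
$$\operatorname{Ent}(\nu\mid\mu)+\nu(U)+F^\nu(1,q^\circ)\ge F_{e^{-U}\mu}(1,q^\circ).$$
Integrating out the linear fields with Jensen's inequality bounds the right side below by $-K\log\mathbb EZ^{1/K}$. Since $\log Z$ is $\sqrt{2LN}$-Lipschitz in the Gaussian coordinates, this is at least $N\bar F-LN/K$.

For the second claim, let $\mathbf Q$ draw $z$ from $\gamma$ and then $\sigma$ from the Gibbs measure in (1.1). The linear fields are independent of $\sigma$ under $\mathbf Q$, and their variance correction is at most $\varepsilon N$. Hence, for every $h$,
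$$\mathcal V_{X,e^h\nu}(\mathbf Q)\ge\mathbb E\log Z+\nu(U)+\operatorname{Ent}(\nu\mid\mu)+\nu(h)-\varepsilon N.$$
Lemma 2.1 concludes the proof. ∎

## 3. Convexity of the constrained free energy

**Proposition 3.1.** *For every $\nu\in\mathcal P(\Sigma)$, the function $(t,q)\mapsto F^\nu(t,q)$ is convex.*

We first prove a Poincaré inequality. Let $S$ be a finite set. Let $\omega=(z,y)$ have a probability density proportional to $e^{-\mathcal W}$, where $\mathcal W(z,y)=\frac12|z|^2+\mathcal W_0(y)$ and $\mathcal W_0$ is smooth and convex. Let $\langle\cdot\rangle$ denote the average on $S$ with weights proportional to $\exp(\lambda_\sigma\cdot\omega+h_\sigma)$, for given vectors $\lambda_\sigma$ and numbers $h_\sigma$. Write $\operatorname{Var}_\omega$ for the corresponding variance.

**Lemma 3.2.** *If $f(\omega,\sigma)=v_\sigma\cdot z$, then*
$$\min_{b\in\mathbb R^S}\mathbb E\operatorname{Var}_\omega(f+b)\le\mathbb E\big\langle|v-\langle v\rangle|^2\big\rangle .$$

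*Proof.* Let $\mathcal H$ be the Hilbert space of functions $g(\omega,\sigma)$ with $\langle g\rangle=0$, with norm $\|g\|^2=\mathbb E\langle g^2\rangle$. Put $u:=\lambda_\sigma-\langle\lambda\rangle$ and $D_jg:=\partial_jg-\langle\partial_jg\rangle$. If functions are regarded as taking values in $\mathbb R^S$ modulo constants, then $D_j$ is the ordinary partial derivative. In particular, the $D_j$ commute.

We have $\partial_j\langle g\rangle=\langle\partial_jg\rangle+\langle u_jg\rangle$ and $\partial_iu_j=-\langle u_iu_j\rangle$. These identities give
$$D_j^*g=-\partial_jg-u_jg+(\partial_j\mathcal W)g,\qquad[D_i,D_j^*]g=\big(\partial_{ij}\mathcal W+\langle u_iu_j\rangle\big)g+u_j\langle u_ig\rangle .$$
Let $\mathcal L:=\sum_jD_j^*D_j$. For smooth compactly supported $g\in\mathcal H$, put $\xi:=(D_jg)_j$, and let primes denote evaluation at an independent replica. The commutator identity yields
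$$\|\mathcal Lg\|^2=\sum_{i,j}\|D_iD_jg\|^2+\mathbb E\langle\xi\cdot\nabla^2\mathcal W\,\xi\rangle+\tfrac12\mathbb E\big\langle(u'\cdot\xi+u\cdot\xi')^2\big\rangle\ge\|D_zg\|^2,$$
where $D_z$ collects the derivatives in $z$.

Let $\bar f:=f-\langle f\rangle$. Then $D_z\bar f=v-\langle v\rangle$, and $D_j\bar f=0$ for the coordinates of $y$. Therefore
$$|(\bar f,\mathcal Lg)_{\mathcal H}|=|(D_z\bar f,D_zg)_{\mathcal H}|\le\|v-\langle v\rangle\|\,\|\mathcal Lg\|.$$

It remains to show that any $w\in\mathcal H$ orthogonal to all such $\mathcal Lg$ has the form $b-\langle b\rangle$. Such a $w$ solves $\mathcal Lw=0$ in distributions. The principal part of $\mathcal L$ is $-\Delta$, so $w$ is smooth. For a scalar cutoff $\phi$, integration by parts gives $\sum_j\|D_j(\phi w)\|^2=\||\nabla\phi|w\|^2$. Letting $\phi\uparrow1$ with $\sup|\nabla\phi|\to0$ shows that $D_jw=0$ for all $j$, as required. ∎

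**Lemma 3.3.** *Let $\pi$ be a probability measure with full support on $S$. Let $y$ be a log-concave random vector in $\mathbb R^S$, and let $z$ be an independent standard Gaussian vector. Then*
$$\Psi(Q):=\inf_{h\in\mathbb R^S}\Big\{\mathbb E\log\sum_{\sigma\in S}\exp\big(y_\sigma+(Q^{1/2}z)_\sigma+h_\sigma\big)-\pi(h)\Big\}$$
*is concave on the positive semidefinite matrices.*

*Proof.* The log-sum-exp function is Lipschitz. We may therefore add a small independent Gaussian vector to $y$, so that its density is smooth and positive, and we may restrict to positive definite $Q$.

Fix a symmetric direction $\dot Q$, and put $B:=\frac12Q^{-1/2}\dot QQ^{-1/2}$. Let $\ell_\sigma$ be the row of $Q^{1/2}$ indexed by $\sigma$. For small $u$, the field $\ell_\sigma\cdot(\mathrm{Id}+2uB)^{1/2}z$ has covariance $Q+u\dot Q$.

Let $h$ be a minimizer at $Q$, and use $h+ub$ as a trial vector. This gives a smooth function $\phi(u)\ge\Psi(Q+u\dot Q)$ with equality at $u=0$, and
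$$\phi''(0)=\mathbb E\operatorname{Var}_\omega(B\ell\cdot z+b)-\mathbb E\big[\langle\ell\rangle\cdot B^2z\big].$$
By Gaussian integration by parts, the last expectation equals $\mathbb E\langle|B\ell-\langle B\ell\rangle|^2\rangle$. Lemma 3.2 provides $b$ with $\phi''(0)\le0$. A continuous function on an interval is concave if at each interior point it is touched from above by a smooth function with nonpositive second derivative there. ∎

*Proof of Proposition 3.1.* The variance correction in $X$ can be absorbed into $h$. This changes $F^\nu$ by a linear function of $(t,q)$, so we omit the correction.

Consider the tree with leaves $\mathbb N^{K-1}$. At each vertex of depth $k-1$, take the arrival times $T_1<T_2<\cdots$ of an independent unit-rate Poisson process. Give the $j$-th child the weight $T_j^{-1/\zeta_k}$ and an independent copy of $X_k$. Let $v_\alpha$ be the product of the weights, and $X^\alpha$ the sum of the fields, along the path to the leaf $\alpha$. The cascade identity [Pan1, Section 2.3, Theorem 2.9] states that
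$$\mathbb E\log\sum_\alpha v_\alpha\int e^{X^\alpha+h}\mathrm d\nu=\Phi_0+\mathbb E\log\sum_\alpha v_\alpha.\tag{3.1}$$
The last term is finite, because $\sum_\alpha v_\alpha$ has a positive stable law.

Keep only the first $n$ children of every vertex, and relabel them uniformly at random. The logarithms of their arrival times have density proportional to $\exp(\sum_ju_j-e^{\max_ju_j})$, which is log-concave. Hence $(\log v_\alpha+\log\nu(\sigma))_{\alpha,\sigma}$ is a log-concave vector.

Apply Lemma 3.3 on $S=[n]^{K-1}\times\operatorname{supp}\nu$, with $\pi$ the product of the uniform law and $\nu$. The Gaussian covariance is linear in $(t,q)$. The objective is convex in $h$ and invariant under the automorphisms of the tree, so we may restrict to $h$ depending only on $\sigma$.

As $n\to\infty$, the objectives increase to the left side of (3.1) minus $\nu(h)$.They are continuous in $h$ and coercive modulo constants, so their infima converge by Dini's theorem. Thus $-F^\nu$ is, up to an additive constant, a pointwise limit of concave functions. ∎

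## 4. An approximate Hamilton–Jacobi relation

Fix $\nu\in\mathcal P(\Sigma)$, $\varepsilon,\theta\in(0,1)$, and $x=(t,q)$ with $q$ being $\varepsilon$-nondegenerate. We work under the law associated with $(\nu,x)$. The letter $\Lambda$ denotes quantities bounded by $(K|A|/\varepsilon)^C$.

**Proposition 4.1.** *There are an observation $Y$ with $\mathrm I(\sigma;Y)\le\theta N$ and a $Y$-measurable family $\hat p$ of step paths in $\mathcal Q_{\le1}$ such that*
$$\operatorname{err}:=\frac1K\sum_k\Big(\big|\mathbf E[\Xi(\sigma(\tau^k)^\intercal)\mid Y]-\Xi(\hat p^k)\big|+\sum_i\big|\mathbf E[\sigma_i(\tau_i^k)^\intercal\mid Y]-\hat p_i^k\big|\Big)$$
*satisfies $\mathbf E\operatorname{err}\le N\big(CK^{-1/16}+\Lambda(\theta^{1/4}+\theta^{-2r}\delta^{1/2})\big)$.*

### 4.1. Pinning

Let $B$ be a finite subset of the unit ball of a Euclidean space. Let $R=(R_i)_{i\le N}$ be a finite-valued random vector with entries in the convex hull of $B$. An *$\eta$-sample* of $R$ is obtained as follows. Given $R$, independently for each $i$, with probability $\eta$ we reveal a random point of $B$ with mean $R_i$. An $\eta$-sample carries information at most $\eta N\log|B|$ about $R$.

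**Lemma 4.2.** *Let $(w_e)$ be any nonnegative weights satisfying (1.2), and let $Y$ be an $\eta$-sample of $R$. Then*
$$\sum_ew_e\Big|\mathbf E\bigotimes_{i\in e}R_i-\bigotimes_{i\in e}\mathbf ER_i\Big|\le L\sum_i\mathbf E\big|\mathbf E[R_i\mid Y]-\mathbf ER_i\big|+C\eta^{-r}\delta N.$$

*Proof.* Write $\bar R:=\mathbf ER$. For suitable unit tensors $T_e$, the left side equals $\mathbf EP(R)-P(\bar R)$, where $P(R):=\sum_ew_eT_e\cdot\bigotimes_{i\in e}R_i$. Since $P$ is affine in each variable,
$$P(R)-P(\bar R)=\sum_ig_i(R)\cdot(R_i-\bar R_i),\qquad g_i(R):=\nabla_iP(R_1,\dots,R_{i-1},\bar R_i,\dots,\bar R_N).\tag{4.1}$$
Here $|g_i(R)|\le L$.

Let $\tilde R_j$ be $\eta^{-1}$ times the revealed point if there is one, and $0$ otherwise. Given $R$, the variable $g_i(\tilde R)$ has mean $g_i(R)$. Changing $\tilde R_j$ changes it by at most $2\eta^{-r}w_{ij}$. By the Efron–Stein inequality, its conditional variance is at most $2\eta^{-2r}\sum_jw_{ij}^2$.

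Let $\hat g_i$ be the projection of $g_i(\tilde R)$ onto the ball of radius $L$. Then $\sum_i\mathbf E|\hat g_i-g_i(R)|\le C\eta^{-r}\delta N$. Substitute $\hat g_i$ in (4.1), and use that it is $Y$-measurable. ∎

By Jensen's inequality, the conclusion still holds if $Y$ is replaced by a more informative variable.

### 4.2. Observations with little information

Let $\|\cdot\|$ denote the $L^2(\mathbf P)$ norm of $\mathbb R^{DN}$-valued variables.

**Lemma 4.3.** *Let $Y$ be an observation with $\mathrm I(\sigma;Y)\le\theta N$, and put $\Delta_k:=\|\mathbf E[\sigma\mid\mathcal G_k,Y]-m^k\|$. Then*
$$\frac1K\sum_k\Delta_k\le\big(CK^{-1/4}+\Lambda\theta^{1/2}\big)\sqrt N.$$

*Proof.* Fix $2\le k\le K-1$, and let $\mathsf a$ be the block-diagonal matrix with blocks $(2\dot q_i^k)^{1/2}$. Given $\sigma$, the observation $Y$ is independent of $z$. Thus (2.5) gives
$$\mathbf E[z^k\mid\mathcal G_{k-1},Y]=\mathsf a\,\mathbf E\Big[\zeta_k\sigma+\frac1K\sum_{l\ge k}(\sigma-m^l)\,\Big|\,\mathcal G_{k-1},Y\Big].\tag{4.2}$$

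We compute the left side in a second way. Join $0$ to $z^k$ by a Brownian bridge $(\beta_u)_{u\le1}$, using fresh randomness, and put
$$\tilde m:=\int_0^1\mathbf E[m^k\mid\mathcal G_{k-1},(\beta_s)_{s\le u}]\,\mathrm du .$$
The conditional density of $z^k$ has logarithmic gradient $\zeta_k\mathsf am^k$. Föllmer's representation (see [Leh]) therefore gives $z^k=\xi+\zeta_k\mathsf a\tilde m$, where $\xi$ is standard Gaussian and independent of $\mathcal G_{k-1}$. By Jensen's inequality, $\|\tilde m-m^{k-1}\|\le b_k:=\|m^k-m^{k-1}\|$. Since $(m^k)$ is a martingale, $\sum_kb_k^2\le N$.

The relative entropy of a law with respect to the standard Gaussian is at least half the squared norm of its mean. Hence
$$\|\mathbf E[\xi\mid\mathcal G_{k-1},Y]\|^2\le2\,\mathrm I(\xi;Y\mid\mathcal G_{k-1})\le2\theta N.$$
Put $b:=(K\theta N/\varepsilon)^{1/2}$ and $S_k:=K^{-1}\sum_{l\ge k}\Delta_l$. For $l\ge k$, we have $\|\mathbf E[\sigma-m^l\mid\mathcal G_{k-1},Y]\|\le\Delta_l$. Comparison with (4.2) gives
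$$\Delta_{k-1}\le b_k+\frac Kk(b+S_k),\qquad\text{and so}\qquad kS_{k-1}\le(k+1)S_k+b_k+b.$$
Since $\Delta_l\le\sqrt N$ for all $l$, iteration gives $(k+1)S_k\le2\sqrt{KN}+Kb$ for $1\le k\le K-1$. Take $k=\lfloor K^{3/4}\rfloor$ and use $S_1\le k\sqrt N/K+S_k$. ∎

### 4.3. Proof of Proposition 4.1

*Step 1: Decorrelation given $\mathcal G_k$.* Put $\alpha:=K^{-1/4}+\Lambda(\theta^{1/2}+\theta^{-r}\delta)$. Apply Lemma 4.2 to $\sigma$, conditionally on $\mathcal G_k$, with $\eta=\theta/\log|A|$. Together with Lemma 4.3, this gives
$$\frac1K\sum_k\mathbf E\sum_ew_e\Big|\mathbf E\Big[\bigotimes_{i\in e}\sigma_i\,\Big|\,\mathcal G_k\Big]-\bigotimes_{i\in e}m_i^k\Big|\le C\alpha N.$$
In particular,
$$\frac1K\sum_k\mathbf E\Big|\mathbf E[\Xi(\sigma(\tau^k)^\intercal)\mid\sigma,z]-\Xi(\sigma(m^k)^\intercal)\Big|\le C\alpha N.\tag{4.3}$$

Now let $w'_{jj'}:=\sum_iw_{ij}w_{ij'}$. The matrix $(w_{ij})$ has row sums and operator norm at most $rL$. The off-diagonal weights $w'$ thus satisfy (1.2) with parameters $(rL)^2$ and $rL\delta$, and the diagonal weights sum to at most $\delta^2N$. The same argument shows that $\mathsf C^k:=\operatorname{Cov}(\sigma\mid\mathcal G_k)$ satisfies
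$$\frac1K\sum_k\sum_{i,j,j'}w_{ij}w_{ij'}\,\mathbf E|\mathsf C_{jj'}^k|\le C\alpha N.\tag{4.4}$$

*Step 2: Concentration given $\sigma$.* Let $n:=\lfloor K^{7/8}\rfloor$. Partition $\{1,\dots,K-1\}$ into intervals $T$ with $n\le|T|\le2n$, and let $m^T$ be the average of $m^l$ over $l\in T$. Orthogonality of martingale increments gives
$$\frac1K\sum_T\sum_{k\in T}\|m^k-m^T\|^2\le\frac{2n}KN.\tag{4.5}$$

By (2.3), the law of $z$ given $\sigma$ has a density $e^{-\mathcal W}$ with $\nabla^2\mathcal W=\mathrm{Id}+K^{-1}\sum_l\nabla^2\Phi_l$. By (2.4), $\Phi_l$ is jointly convex in $z$ and an added external field. Its gradient in that field is $m^l$, and its Hessian in that field is at most $\mathsf C^l$. For a direction $\xi$ in $z$-space and $v\in\mathbb R^{DN}$, two applications of Cauchy–Schwarz give
$$|v\cdot\partial_\xi m^T|^2\le\frac K{|T|^2}\,(\xi\cdot\nabla^2\mathcal W\,\xi)\sum_{l\in T}v\cdot\mathsf C^lv.$$
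The Brascamp–Lieb inequality [BL] states that $\operatorname{Var}f\le\mathbf E[\nabla f\cdot(\nabla^2\mathcal W)^{-1}\nabla f]$ under this law. For smooth $\phi$, it yields
$$\operatorname{Var}(\phi(m^T)\mid\sigma)\le\frac K{|T|^2}\sum_{l\in T}\mathbf E\big[\nabla\phi(m^T)\cdot\mathsf C^l\,\nabla\phi(m^T)\,\big|\,\sigma\big].\tag{4.6}$$

For fixed $\sigma$, expand $m\mapsto\Xi(\sigma m^\intercal)$ around $\mathbf E[m^T\mid\sigma]$ as in (4.1). The resulting functions $g_i$ satisfy $|\nabla_jg_i|\le w_{ij}$ on $\mathsf B^N$, and
$$\Big|\mathbf E[\Xi(\sigma(m^T)^\intercal)\mid\sigma]-\Xi\big(\sigma\,\mathbf E[m^T\mid\sigma]^\intercal\big)\Big|\le2\sum_i\operatorname{Var}(g_i(m^T)\mid\sigma)^{1/2}.$$
Apply (4.6) to each coordinate of $g_i$ and use (4.4). This gives
$$\sum_T\frac{|T|}K\sum_i\mathbf E\operatorname{Var}(g_i(m^T)\mid\sigma)\le C\frac Kn\alpha N.$$
Define $R^k_i:=\sigma_i\,\mathbf E[m_i^k\mid\sigma]^\intercal$, which is a function of $\sigma$. The last two displays, (4.3), (4.5) and (2.1) imply
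$$\frac1K\sum_k\mathbf E\Big|\mathbf E[\Xi(\sigma(\tau^k)^\intercal)\mid\sigma]-\Xi(R^k)\Big|\le CN\big(\alpha+K^{-1/16}+K^{1/16}\alpha^{1/2}\big).\tag{4.7}$$

*Step 3: Choice of the observation.* Each $R_i^k$ lies in the convex hull of $\{ab^\intercal:a,b\in A\}$. Let $\eta:=\theta^2/(2K\log|A|)$. Let $Y_1,Y_2,\dots$ be conditionally independent given $\sigma$, each consisting of one $\eta$-sample of every $R^k$. Then $\mathrm I(\sigma;Y_j)\le\theta^2N$.

By orthogonality of martingale increments, there is an integer $0\le j\le1/\theta$ for which $Y:=(Y_1,\dots,Y_j)$ satisfies
$$\frac1K\sum_{k,i}\mathbf E\big|\mathbf E[R_i^k\mid Y,Y_{j+1}]-\mathbf E[R_i^k\mid Y]\big|^2\le\theta N.$$
We have $\mathrm I(\sigma;Y)\le\theta N$. Lemma 4.2, applied conditionally on $Y$, gives
$$\frac1K\sum_k\mathbf E\big|\mathbf E[\Xi(R^k)\mid Y]-\Xi(\mathbf E[R^k\mid Y])\big|\le N\big(C\theta^{1/2}+\Lambda\theta^{-2r}\delta\big).\tag{4.8}$$

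*Step 4: Choice of the paths.* Put $\hat m^k:=\mathbf E[\sigma\mid\mathcal G_k,Y]$ and $\hat p_i^k:=\mathbf E[\hat m_i^k(\hat m_i^k)^\intercal\mid Y]$ for $k\ge1$. Given $Y$, the sequence $(\hat m_i^k)_k$ is a $\mathsf B$-valued martingale, so $\hat p_i\in\mathcal Q_{\le1}$. Moreover,
$$\mathbf E[\sigma_i(\tau_i^k)^\intercal\mid Y]=\mathbf E[R_i^k\mid Y]=\mathbf E[\hat m_i^k(m_i^k)^\intercal\mid Y].$$
Lemma 4.3 thus gives $K^{-1}\sum_{k,i}\mathbf E|\mathbf E[R_i^k\mid Y]-\hat p_i^k|\le C\alpha N$. Combining this with (4.7), (4.8) and (2.1) proves the proposition. ∎

## 5. The formula for finite spin sets

Let $\varepsilon\in(0,1/2)$ satisfy $|A|\le\varepsilon^{-D-1}$. Choose
$$K:=\lceil\varepsilon^{-16}\rceil,\qquad\rho:=1/\lceil LK\varepsilon^{-2}\rceil,\qquad n_0:=\lceil\varepsilon^{-a_1}\rceil,\qquad\theta:=\varepsilon^{a_2},\qquad\text{and assume }\delta\le\varepsilon^{a_3}.\tag{5.1}$$
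Every quantity $\Lambda$ is now bounded by a power of $1/\varepsilon$. We take $a_1$, then $a_2$, then $a_3$ large, depending only on $(D,r,L)$, so that
$$\Lambda n_0^{-1/2}\le\varepsilon,\qquad Kn_0\theta/\rho\le\varepsilon,\qquad\Lambda(\theta^{1/4}+\theta^{-2r}\delta^{1/2})\le\varepsilon.$$

Both bounds use the following estimate. Take any $\nu$ and $(t,q)$ with $t\ge\rho$ and $q$ being $\varepsilon$-nondegenerate. Let $(Y,\hat p)$ be given by Proposition 4.1, and let $V$ be as in Lemma 2.2. For $s\in\{\pm1\}$ and every family $v$ of step paths in $\mathcal Q_{\le M}$, (2.7) gives
$$F^{\nu^Y}(t+s\rho,\,q-s\rho v)\le V(\nu^Y)+s\rho\Big(\int_0^1\Xi(\hat p)-\langle\hat p,v\rangle\Big)+\rho\,\mathcal E.\tag{5.2}$$
The paths $q-\rho v$ are increasing because $\rho M\le\varepsilon/K$. The error
$$\mathcal E:=L\operatorname{err}+\frac K\rho\operatorname{Ent}(\nu^Y\mid\nu)+\frac{2LN\rho}t+\frac{2KL^2N\rho}\varepsilon$$
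does not depend on $v$, and it satisfies $\mathbf E\mathcal E\le CN(\varepsilon+\rho/t)$.

### 5.1. The upper bound

**Proposition 5.1.** *Under (5.1), we have $\bar F\le\inf\mathscr F+C\varepsilon$.*

*Proof.* Fix $\nu_i\ll\mu_i$ and put $\nu:=\bigotimes_i\nu_i$. We use (5.2) at $(1,q^\circ)$ with $s=1$. Proposition 3.1 gives
$$(1+\rho)F^{\nu^Y}(1,q^\circ)\le F^{\nu^Y}(1+\rho,q^\circ-\rho v)+\rho F^{\nu^Y}(0,q^\circ+v).$$
Since $V(\nu^Y)\le F^{\nu^Y}(1,q^\circ)$, it follows that, for every $v$ as above,
$$F^{\nu^Y}(1,q^\circ)\le F^{\nu^Y}(0,q^\circ+v)-\langle\hat p,v\rangle+\int_0^1\Xi(\hat p)+\mathcal E.$$
Because $\nu$ is a product measure,
$$\operatorname{Ent}(\nu^Y\mid\nu)=\operatorname{Ent}\Big(\nu^Y\,\Big|\,\bigotimes_i\nu_i^Y\Big)+\sum_i\operatorname{Ent}(\nu_i^Y\mid\nu_i).$$
Hence (2.9), (2.2) and Pinsker's inequality give
$$F^{\nu^Y}(0,q^\circ+v)\le\sum_i\varphi^{\nu_i}(v_i)+C\varepsilon N+K\operatorname{Ent}(\nu^Y\mid\nu)+C\sqrt{N\operatorname{Ent}(\nu^Y\mid\nu)}.$$
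Minimize over $v$ for each value of $Y$, and then average. We obtain
$$\mathbf EF^{\nu^Y}(1,q^\circ)\le\sup_p\Big\{\int_0^1\Xi(p)+\sum_i\chi(\nu_i,p_i)\Big\}+C\varepsilon N.$$
Finally, apply the first part of Lemma 2.3 to $\nu^Y$ and average, using $\mathbf E\nu^Y(U)=\nu(U)$ and $\mathbf E\operatorname{Ent}(\nu^Y\mid\mu)\le\operatorname{Ent}(\nu\mid\mu)+\theta N$. ∎

### 5.2. The lower bound

In this subsection, measures on $A$ are regarded as vectors in $\mathbb R^A$.

**Lemma 5.2.** *Let $\nu\ll\mu$ have marginals $\nu_i$. There is an observation $Y'$ with $\mathrm I(\sigma;Y')\le2\theta N/\rho$ such that*
$$\sum_i\operatorname{Ent}(\nu_i\mid\mu_i)+\nu(U)+F^\nu(1,q^\circ)\ge N\mathscr F(\nu_1,\dots,\nu_N)-C\varepsilon N-\Lambda\sum_i\mathbf E|\nu_i^{Y'}-\nu_i|.$$

*Proof.* Fix a family $p$ of step paths that attains the supremum in $N\mathscr F(\nu_1,\dots,\nu_N)$ up to $CN/K$. We move from time $1$ to time $0$ in $1/\rho$ steps, starting from the law $\nu$ and the paths $q^\circ$.

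At the current law and the current point $(t,q)$, take $(Y,\hat p)$ from Proposition 4.1. Define
$$v_i^k:=\int_0^1\nabla_i\Xi\big((1-u)p^k+u\hat p^k\big)\,\mathrm du,\qquad k\ge1.$$
For $a\succeq0$, we have $a\cdot\nabla_i\Xi(R)=\sum_{e\ni i}\Gamma_e\cdot\big(a\otimes\bigotimes_{j\in e\setminus\{i\}}R_j\big)$. Tensor products are monotone on positive semidefinite matrices. Hence $v_i$ is a step path, and taking $a=\mathrm{Id}$ shows that $v_i\in\mathcal Q_{\le M}$.

By construction, $\langle\hat p-p,v\rangle=\int\Xi(\hat p)-\int\Xi(p)$. Thus (5.2) with $s=-1$ becomes
$$F^{\nu^Y}(t-\rho,q+\rho v)\le V(\nu^Y)-\rho\Big(\int_0^1\Xi(p)-\langle p,v\rangle\Big)+\rho\,\mathcal E.$$
The mean of $V(\nu^Y)$ is the current constrained free energy. We continue from the conditional law and the point $(t-\rho,q+\rho v)$, whose paths are still $\varepsilon$-nondegenerate.

Let $Y''$ collect the observations made, and let $\bar v$ be the average of the successive families $v$. The errors sum to at most $CN(\varepsilon+\rho\sum_{j\le1/\rho}1/j)\le C\varepsilon N$. Therefore
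$$F^\nu(1,q^\circ)\ge\int_0^1\Xi(p)+\mathbf E\Big[F^{\nu^{Y''}}(0,q^\circ+\bar v)-\langle p,\bar v\rangle\Big]-C\varepsilon N.$$
Each $\bar v_i$ belongs to $\mathcal Q_{\le M}$. By (2.9) and (2.2), the expectation is at least
$$\sum_i\chi(\nu_i,p_i)-C\varepsilon N-\Lambda\sum_i\mathbf E|\nu_i^{Y''}-\nu_i|.$$

Let $Y'$ consist of $Y''$ and a $(\theta/\log|A|)$-sample of $\sigma$. The chain rule gives the stated bound on its information. Lemma 4.2, applied to the vectors $(\mathbf 1_{\sigma_i=a})_{a\in A}$, gives
$$\Big|\nu(U)-\int U\,\mathrm d\bigotimes_i\nu_i\Big|\le\Lambda\sum_i\mathbf E|\nu_i^{Y'}-\nu_i|+\varepsilon N.$$
Since $\mathbf E|\nu_i^{Y''}-\nu_i|\le\mathbf E|\nu_i^{Y'}-\nu_i|$, the lemma follows. ∎

**Proposition 5.3.** *Let $\nu$ be the expectation of the Gibbs measure in (1.1). Under (5.1), there is an observation $Y$ with $\mathrm I(\sigma;Y)\le\varepsilon N$ and*
$$\bar F\ge\mathbf E\Big[\mathscr F(\nu_1^Y,\dots,\nu_N^Y)+\frac1N\operatorname{Ent}\Big(\nu^Y\,\Big|\,\bigotimes_i\nu_i^Y\Big)\Big]-C\varepsilon .$$

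*Proof.* Make the observation of Lemma 5.2 for $\nu$. Then make it for the resulting conditional law, and continue for $n_0$ rounds.

The conditional marginals form a martingale in the simplex. Their squared increments, summed over sites and rounds, have expectation at most $N$. In some round, the last term in Lemma 5.2 therefore has expectation at most $\Lambda Nn_0^{-1/2}\le\varepsilon N$.

Let $Y$ collect the observations made before that round. Then $K\,\mathrm I(\sigma;Y)\le2\varepsilon N$. We have $\mathbf E\operatorname{Ent}(\nu^Y\mid\mu)=\operatorname{Ent}(\nu\mid\mu)+\mathrm I(\sigma;Y)$, so Lemma 2.3 and (2.8) give
$$N\bar F\ge\mathbf E\big[\operatorname{Ent}(\nu^Y\mid\mu)+\nu^Y(U)+F^{\nu^Y}(1,q^\circ)\big]-C\varepsilon N.$$
Write $\operatorname{Ent}(\nu^Y\mid\mu)=\sum_i\operatorname{Ent}(\nu_i^Y\mid\mu_i)+\operatorname{Ent}(\nu^Y\mid\bigotimes_i\nu_i^Y)$, and apply Lemma 5.2 to $\nu^Y$. ∎

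*Proof of Theorem 1.2.* Take $\varepsilon:=\delta^{1/a_3}$. For small $\delta$, we have $|A|\le\varepsilon^{-D-1}$. Propositions 5.1 and 5.3 bound the expectation in Proposition 5.3 by $\inf\mathscr F+C\varepsilon$. Its first term is at least $\inf\mathscr F$ and its second term is nonnegative, which gives both claims. ∎

## 6. Extension to arbitrary reference measures

*Proof of Theorem 1.1.* Both $\bar F$ and $\inf\mathscr F$ are bounded by $C$ in absolute value. We may therefore assume that $\varepsilon:=\delta^{1/a_3}\le3^{-D}$. Choose a finite $A\subseteq\mathsf B$ with $3\le|A|\le(3/\varepsilon)^D\le\varepsilon^{-D-1}$ and a Borel map $\mathcal T:\mathsf B\to A$ with $|\mathcal Ta-a|\le\varepsilon$. Let $\mu_i'$ be the image of $\mu_i$ under $\mathcal T$. Write $\bar F'$ and $\mathscr F'$ for the quantities associated with $(\mu_i')$. Propositions 5.1 and 5.3 give $|\bar F'-\inf\mathscr F'|\le C\varepsilon$.

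*Step 1: The free energy.* Applying $\mathcal T$ to all spins changes $U$ by at most $L\varepsilon N$, and it changes the covariance of $H$ by at most $2L\varepsilon N$. Gaussian interpolation, as in [CHI, Lemma 2.3], gives $|\bar F-\bar F'|\le C\varepsilon$.

*Step 2: The variational problem.* Let $\nu_i'$ be the image of $\nu_i$ under $\mathcal T$. By (2.2) and the Lipschitz bounds on the $U_e$, the terms of $\mathscr F(\nu_1,\dots,\nu_N)$ and $\mathscr F'(\nu_1',\dots,\nu_N')$ other than the entropies differ by at most $C\varepsilon$. Also, $\operatorname{Ent}(\nu_i'\mid\mu_i')\le\operatorname{Ent}(\nu_i\mid\mu_i)$.

Conversely, any $\nu_i'\ll\mu_i'$ is the image of $\nu_i:=((\mathrm d\nu_i'/\mathrm d\mu_i')\circ\mathcal T)\,\mu_i$, and for this lift the entropies agree. Thus $|\inf\mathscr F-\inf\mathscr F'|\le C\varepsilon$, and the theorem follows with $c=1/a_3$. ∎

## 7. Spins on edges and regular hypergraphs

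*Proof of Theorem 1.3.* A uniform injection sends a given edge of $G$ to a given site with probability $1/N$. It sends two distinct edges to two given sites with probability $O(1/(nN))$. Hence (1.2) holds with a fixed $L$, and $w_{ij}=O(1/n)$, so we may take $\delta=O(n^{-1/2})$. By Theorem 1.1, it suffices to prove that $\inf\mathscr F\to\inf\mathscr I$.

*Step 1: Step functions.* Split $[0,1]$ into $n$ equal intervals. Given $(\nu_i)$, let $W_\nu$ equal $\nu_i$ on the $d!$ cubes corresponding to the site $i$, and let it equal $\mu_*$ on the remaining cubes. The latter have total volume $O(1/n)$.

The entropy term of $\mathscr I(W_\nu)$ equals that of $\mathscr F$ multiplied by $c_n:=d!N/n^d\le1$. The terms involving $U$ differ by $O(1/n)$. We claim that the suprema also differ by $O(1/n)$, uniformly in $(\nu_i)$.

One inequality follows by taking $P$ constant on cubes. For the other, fix any $P$. Choose independent uniform points $x_1,\dots,x_n$, one in each interval, and set $p_i:=P((x_u)_{u\in i})$. Since $\chi$ is bounded, the expected value of the discrete objective at $p$, divided by $N$, equals the continuous objective at $P$ up to $O(1/n)$. This proves the claim. It follows that $\inf\mathscr F\ge\inf\mathscr I-O(1/n)$.

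*Step 2: Approximation.* Given $W$ with finite entropy term, let $\nu_i$ be its average over a cube corresponding to $i$. By convexity,
$$\frac1N\sum_i\operatorname{Ent}(\nu_i\mid\mu_*)\le c_n^{-1}\int\operatorname{Ent}(W(x)\mid\mu_*)\,\mathrm dx.$$
Lebesgue's differentiation theorem gives $\int\mathsf W_1(W_\nu(x),W(x))\,\mathrm dx\to0$. By (2.2), the other terms of $\mathscr I(W_\nu)$ converge to those of $\mathscr I(W)$. Since $c_n\to1$, Step 1 gives $\limsup_n\inf\mathscr F\le\mathscr I(W)$. ∎

*Proof of Corollary 1.4.* Let $\Psi$ be a linear combination of subgraph densities. Up to a uniform error $O(N/n)$ and an additive constant, $U+N\Psi$ is again of the allowed form. This change replaces $\mathscr I$ by $\mathscr I+\Psi$. Theorem 1.3, Gaussian concentration and the Borel–Cantelli lemma show that, almost surely, the Gibbs average satisfies
$$-\frac1N\log\langle e^{-N\Psi}\rangle\longrightarrow\inf(\mathscr I+\Psi)-\inf\mathscr I.$$
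These functions $\Psi$ form a point-separating algebra containing the constants on the compact space of unlabeled graphons [Lov]. By the Stone–Weierstrass theorem and separability, the convergence holds almost surely for all continuous $\Psi$ at once. The right side is unchanged if $\mathscr I$ is replaced by its lower semicontinuous envelope. This Laplace principle implies the large deviation principle [DE, Theorem 1.2.3].

For the last assertion, put $\kappa:=-\log\mu_*(\{0\})>0$. Restrict (1.1) to the subgraphs of a fixed balanced complete bipartite graph. These contain no triangles, so $\inf\mathscr I\le\kappa/2$.

Let $\nu$ be the Bernoulli law with mean $w$. Apply (2.7) to one site, with $\Xi=0$ and $\nu'=\nu$. For a step path $q$ with positive increments, it shows that the left derivative of $u\mapsto\varphi^\nu(uq)$ is at least
$$\frac1K\sum_kq^k\,\mathbf E(m^k)^2\ge w^2\int_0^1q.$$
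Integration and approximation give $\chi(\nu,w^2)\ge0$. Choosing $P\equiv w^2$ shows that the constant graphon $w$ has value at least $\operatorname{Ent}(\nu\mid\mu_*)+\Gamma_Gw^6$. The minimum of this expression over $w$ tends to $\kappa$ as $\Gamma_G\to\infty$. ∎

*Proof of Corollary 1.5.* Let $\mu_*$ be uniform on $\{\pm1\}$, and take $M=rt$. For any $\nu\ll\mu_*$, choosing $h=\log(\mu_*/\nu)$ on the support of $\nu$ gives
$$\operatorname{Ent}(\nu\mid\mu_*)+\varphi^\nu\ge\psi_{\mu_*}.$$
By symmetry, $h=0$ is a maximizer when $\nu=\mu_*$, so equality holds in that case. The infimum of $\mathscr F$ is therefore attained at $\nu_i\equiv\mu_*$.

For nonnegative $(p_i)$, the arithmetic–geometric mean inequality gives $\Xi(p)\le t\sum_ip_i^r$, with equality when all the $p_i$ coincide. Hence
$$\inf\mathscr F=\sup_{p\in\mathcal Q_{\le1}}\Big\{t\int_0^1p^r+\chi(\mu_*,p)\Big\},$$
which does not depend on the hypergraph. On the complete hypergraph, the covariance differs from that of the pure $r$-spin model by $O(1)$, and $\delta\to0$. The common value is thus $f_r(t)$, and the first claim follows from Theorem 1.1.

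For the second claim, the spins are the $N=rn^{r-1}$ values of the functions $a_j$. Give each $x\in[n]^r$ a coupling of variance $rt/n$. Each site lies in $n$ interactions, and two sites share at most one, so $\delta=O(n^{-1/2})$.

By the Lindeberg method [Cha], replacing the Gaussian couplings by signs with the same variance changes the expected log-partition function by $O(n^{r-3/2})=o(N)$ for fixed $t$. Apart from the deterministic correction $tN$, the log-partition function is within $N\log2$ of $\sqrt2\max H$. Let $n\to\infty$ and then $t\to\infty$. The expected maximum in the statement is then $(E_r+o(1))N\sqrt{n/r}$, as claimed. ∎
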